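# Unless NP = RP, HG has a computational advantage over OT: counting, sampling and Bayesian prediction of rankings

Claude

*Autonomous unpublished manuscript*

**Abstract —** Magri (2010) reduces the problem of finding a ranking in Optimality Theory (OT) to that of finding weights in Harmonic Grammar (HG), and concludes that HG has no computational advantages. Yet quantitative models need to measure, or sample from, the set of *all* grammars compatible with the data. In HG, this takes randomized polynomial time under the uniform prior. I prove that OT is different, in the worst case over data sets. With $n$ constraints and any fixed $\varepsilon>0$, it is NP-hard to tell whether the data admit at least $(n!)^{1-\varepsilon}$ rankings or at most $(n!)^{\varepsilon}$. The main result concerns arbitrary priors. Suppose that a prior gives probability at least $2^{-n^{2-\varepsilon}}$ to each of a fraction $1/n$ of the rankings. Unless NP = RP, no efficient algorithm can then sample from the posterior, approximate the probability of the data, or even name the order of two constraints whenever the posterior is 99% sure of it. The exponent 2 is optimal: a prior related to Constraint Demotion gives every ranking probability $2^{-O(n^2\log n)}$ and makes all three tasks easy.

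## 1 Introduction

A grammar in *Optimality Theory* (OT; Prince and Smolensky 2004) ranks the constraints, while a grammar in *Harmonic Grammar* (HG; Legendre et al. 1990) weights them. A recurring argument for HG is that weights give access to the standard algorithms for linear models; see Pater (2009). Magri (2010) answers this argument with a reduction. Any OT data set can be rewritten as an HG data set, in such a way that sorting the weights of an HG solution yields an OT solution. He concludes that HG has no computational advantages over OT.

That reduction settles the matter for task (1a). But much of the quantitative literature relies on task (1b).

(1) a. Find *one* grammar compatible with the data.
  b. Count, sample, or take a vote among *all* the grammars compatible with the data.

Anttila (1997) derives the frequency of a variant from the number of rankings that select it. Bane and Riggle (2008) relate the typological frequency of a language to the number of its rankings. Riggle (2010) studies sampling from the rankings compatible with a data set. Lin (2005) and Jarosz (2013) use random rankings conditioned on observed forms. More generally, (1b) is the basic step of Bayesian learning.

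In HG, the compatible grammars form a convex set, so (1b) can be approximated efficiently. In section 3, I show that the OT count is about as hard to approximate as a number between 1 and $n!$ can be. Here and below, $n$ is the number of constraints and $\varepsilon$ is any small positive constant.

(2) It is NP-hard to tell data compatible with at least $(n!)^{1-\varepsilon}$ rankings from data compatible with at most $(n!)^{\varepsilon}$. This holds even if each piece of data involves at most three constraints.

Counting gives every ranking the same prior probability, and nothing in OT forces that choice. One might therefore hope to save (1b) through a better designed prior. The main result of the paper, presented in section 4, determines how skewed such a prior has to be.

(3) a. Take *any* prior that, for all large $n$, gives probability at least $2^{-n^{2-\varepsilon}}$ to each of a fraction $1/n$ of the rankings. Unless NP = RP, even very rough versions of (1b) admit no efficient algorithm under that prior.
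  b. There is a prior that gives every ranking probability at least $2^{-O(n^2\log n)}$ and under which (1b) can be approximated efficiently.

A ranking can be written down with about $n\log_2 n$ bits. By (3), tractable inference requires a prior that charges close to $n^2$ bits for almost every ranking, at infinitely many $n$. That is roughly what it costs to specify an HG grammar. Thus OT can match HG at task (1b), but it must give up the statistical benefit of its smaller typology to do so.

The hypothesis NP ≠ RP is the standard assumption that NP-complete problems have no efficient randomized algorithms. The hardness results concern the worst case over data sets, and say nothing about a particular phonological constraint set. The body of the paper explains the ideas, and the Appendix contains the proofs.

## 2 Description of the frameworks and of the inference problems

Subsection 2.1 fixes the notation. Subsection 2.2 makes task (1b) precise. Subsection 2.3 reviews earlier work.

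### 2.1 Basic description of OT and HG

A *ranking* is a linear order $\gg$ on $n$ constraints. A piece of data compares an intended winner with a loser. It is summarized by a *comparative row*, which marks each constraint as winner-preferring (W), loser-preferring (L), or even. A ranking is *compatible* with the row iff some W is ranked above every L.

A row with several L's is equivalent to several rows with one L each. I therefore only consider rows of the form (4).

(4) $\langle W;\ell\rangle$: at least one constraint in the set $W$ is ranked above the constraint $\ell$.

A *tableau* $\mathbf A$ is a finite set of rows. A ranking is compatible with $\mathbf A$ iff it is compatible with each row, and $\mathbf A$ is *OT-compatible* iff such a ranking exists. I write $\#\mathbf A$ for the number of these rankings.

Every tableau describes a single competition. Give the winner one violation of each constraint. For each row, add a loser with two violations of the W's, none of the L, and one of every other constraint.

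In HG, a row is a vector $\overline{\mathbf a}$ of integer violation differences. A vector $\boldsymbol\theta$ of nonnegative weights is compatible with it iff $\sum_h\theta_h\overline a_h>0$. Since rescaling makes no difference, the weights can be taken in the cube $[0,1]^n$.

### 2.2 Three inference problems

A *prior* $\mu$ specifies, for each $n$, a probability distribution over the rankings of $n$ constraints. Let $\mu(\mathbf A)$ be the probability of the set of rankings compatible with $\mathbf A$. If $\mu(\mathbf A)>0$, the *posterior* is $\mu$ conditioned on that set. Each problem in (5) takes such a tableau as its input.

(5) a. *Estimation within a factor $F$.* Return a number which, with probability at least $2/3$, lies between $\mu(\mathbf A)/F$ and $F\mu(\mathbf A)$.
  b. *Sampling.* Return a random ranking whose distribution is within total variation distance $1/4$ of the posterior.
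  c. *Prediction at level $\alpha$*, where $0<\alpha<1/2$. Given also two constraints $x,y$, answer either $x\gg y$ or $y\gg x$. With probability at least $2/3$, the answer must have posterior probability at least $\alpha$.

An algorithm is *efficient* iff it runs in time polynomial in the size of its input. It may use randomness.

Prediction is a very weak requirement. At level $0.01$, any answer is acceptable unless one of the two orders has posterior probability above 99%. A sampler is in particular a predictor at level $1/12$: it returns an order of posterior probability below $1/12$ with probability less than $1/12+1/4=1/3$.

### 2.3 What is currently known

The weights in the cube that are compatible with an HG tableau form a convex polytope, up to its boundary. The following is therefore a special case of the theorem of Dyer et al. (1991).

**Claim 1** *Consider the uniform prior on $[0,1]^n$. Given an HG tableau with compatible weights and an integer $m$, a randomized algorithm can estimate the probability of the tableau within a factor $1+1/m$, and sample from the posterior with error $1/m$, in time polynomial in $m$ and in the size of the tableau.* ■

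Magri's (2010) reduction replaces row (4) with the requirement that the *average* weight of $W$ exceed the weight of $\ell$. If every row has a single W, this preserves probabilities exactly. The compatible rankings are then the linear extensions of a partial order, and claim 1 counts them approximately, although exact counting is #P-complete (Brightwell and Winkler 1991). With two W's, probabilities are no longer preserved, as (6) shows.

(6) a. The row [W W L] is compatible with $2/3$ of the rankings.
  b. The derived condition $\theta_1+\theta_2-2\theta_3>0$ holds on $1/2$ of the cube.

The rankings compatible with a general tableau are the basic words of an antimatroid (Merchant and Riggle 2016). I know of no earlier result on approximating their number. The closest work is in social choice, where OT with a uniformly random ranking is called *random serial dictatorship*. Aziz et al. (2013) prove that its exact probabilities are #P-hard to compute. Saban and Sethuraman (2015) prove hardness of approximation in the assignment setting, where the candidates are implicit and it is already NP-hard to decide whether a probability is zero. Eisner's (2000) hardness results for OT likewise concern implicit candidate sets. In the present setting the data are explicit, and a compatible ranking is easy to find (Tesar and Smolensky 1998).

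## 3 HG is computationally superior to OT under the uniform prior

### 3.1 Main claim

The effect of a second W can be seen in tableau (7). If $z$ is ranked at the bottom, the other three constraints must form the chain $x_1\gg x_2\gg x_3$. If $z$ is ranked at the top, they can come in any order. Thus $z$ acts as a key that unlocks whatever part of the chain lies below it.

(7)

| $x_1$ | $x_2$ | $x_3$ | $z$ |
|---|---|---|---|
| W | L | | W |
| | W | L | W |

Now take many long chains with a common key. Add rows that force the key below the end of at least one chain in each of several designated groups. A chain spent above the key contributes few rankings, while a chain left below it contributes very many. So the count reveals how few chains suffice to meet all the groups, which is a hard covering problem.

Magnifying good solutions until they dominate a count is a standard technique; see Jerrum et al. (1986) and Roth (1996). In the case of OT it yields a gap that spans almost the whole range from 1 to $n!$.

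**Claim 2** *Fix $0<\varepsilon<1/2$. It is NP-hard to distinguish tableaux with $\#\mathbf A\ge (n!)^{1-\varepsilon}$ from tableaux with $1\le\#\mathbf A\le(n!)^{\varepsilon}$, even if every row has one L and at most two W's.* ■

The proof is in Appendix A.2. By claims 1 and 2, no better translation can repair the mismatch in (6). Unless NP = RP, no efficient translation from OT into HG preserves uniform probabilities even roughly, whether or not it adds new constraints.

### 3.2 Further consequences

A learner may not need the count itself, but only the majority opinion of the compatible rankings. That is hard too, even when the majority is overwhelming.

**Claim 3** *Fix $0<\varepsilon<1/3$. Consider OT-compatible tableaux with one L and at most two W's per row, together with two constraints $x,y$. It is NP-hard to tell whether the fraction of compatible rankings with $x\gg y$ is at least $1-(n!)^{-1/3+\varepsilon}$ or at most $(n!)^{-1/3+\varepsilon}$.* ■

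The proof is again in Appendix A.2.

## 4 Algorithmic consequences for arbitrary priors

### 4.1 Every flat prior is intractable

Fix $0<\varepsilon<1$. Call a prior *$\varepsilon$-flat* iff it satisfies (8) for all sufficiently large $n$.

(8) At least a fraction $1/n$ of the $n!$ rankings have probability at least $2^{-n^{2-\varepsilon}}$ each.

This is a mild condition. The uniform prior satisfies it with much room to spare. A flat prior need not treat the constraints symmetrically or independently. It may exclude most rankings outright, and it need not be computable. The following claim is the main result of the paper.

**Claim 4** *Fix $0<\gamma<\varepsilon<1$ and $0<\alpha<1/2$, and let $\mu$ be any $\varepsilon$-flat prior. Unless NP = RP, there is no efficient algorithm for any of the following problems under $\mu$:*

*a. prediction at level $\alpha$;*
*b. sampling;*
*c. estimation within a factor $2^{n^\gamma}$.*

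*This holds even if every row has one L and at most $k$ W's, for a constant $k$ that depends only on $\varepsilon$ and $\gamma$.* ■

The proof is in Appendix A.3. The argument of section 3 cannot be reused, because under an unknown prior a large set of rankings may be far less probable than a small one. The proof instead finds a part of the prior that behaves well enough, in two steps.

The first step turns the prior into a cost. Fix a constraint $z$, and a number of blocks of other constraints. The cost of a set of blocks is minus the logarithm of the probability that they all outrank $z$. This cost is useless if the prior likes to put nearly everything above $z$ at once. That option can be suppressed by forcing a random half of the constraints below $z$. Flatness ensures that rankings with few constraints above $z$ then carry most of the remaining probability. As a result, every additional block raises the cost substantially, while the total cost stays below $n$.

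The second step uses this cost to find small covers. That works if small sets of blocks are typically cheap and all large sets are expensive. It can fail in the two ways in (9).

(9) a. A small set already accounts for much of the total cost. Then fix that set above $z$.
  b. A large set accounts for much less than the total cost. Then keep only that set.

In either case, the remaining cost shrinks by a constant factor while only a tiny fraction of the blocks is lost. Since each remaining block has a substantial cost, this cannot continue for long.

### 4.2 The case of Stochastic OT

A grammar of Stochastic OT adds independent Gaussian noise to numerical ranking values and sorts the results (Boersma 1998; Boersma and Hayes 2001). It is thus a prior in the sense of subsection 2.2.

**Claim 5** *Fix $0<\varepsilon<1/2$. For each $n$, choose any ranking values of absolute value at most $n^{1/2-\varepsilon}$, with noise of variance 1. The resulting prior is $\varepsilon$-flat, so claim 4 applies to it.* ■

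The proof is in Appendix A.4. Since every tableau describes one competition, it is already hard to approximate the likelihood of a single mapping, or to sample a ranking that produces it. The estimates at issue have bounded *relative* error, as is needed for log-likelihoods. Estimates with small additive error are easy to obtain by simulation.

### 4.3 A tractable prior

The exponent 2 in (8) cannot be raised. For $n\ge2$, consider the *demotion prior* $\nu$ in (10).

(10) Each constraint $C_h$ independently receives a depth $d_h\in\{0,1,2,\dots\}$, where depth $j$ has probability $(1-1/n)\,n^{-j}$. The constraints are ranked by increasing depth, with ties broken in favor of the smaller index.

This distribution is familiar from the theory of $P$-partitions and the major index (Stanley 1972). Inference under it reduces to procedure (11). This is the Constraint Demotion of Tesar and Smolensky (1998), in the gradual form of Boersma (1998), with a fixed rule for ties.

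(11) Start with all depths equal to zero. As long as the current ranking is incompatible with some row, increase the depth of that row's L by one.

For example, take $n=3$ and the single row $\langle\{C_2,C_3\};C_1\rangle$. The procedure stops after one demotion. The probability of the row is $4/13$, which is close to $3^{-1}$. This relation between demotions and probability holds in general.

**Claim 6** *The demotion prior gives every ranking probability at least $\frac14 n^{-n(n-1)/2}$. On an OT-compatible tableau $\mathbf A$, procedure (11) stops after some number $T\le n(n-1)/2$ of demotions, and*

(12) $\quad\frac14\,n^{-T}\le\nu(\mathbf A)\le n^{-T}.$

*The posterior can be sampled exactly in expected polynomial time. Furthermore, $\nu(\mathbf A)$ can be estimated within a factor $1+1/m$ in time polynomial in $m$ and in the size of $\mathbf A$.* ■

The proof is in Appendix A.4.

### 4.4 A more abstract look

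Call $\log_2(1/\mu(g))$ the *price* of a grammar $g$. A learner that follows the posterior majority between two candidates at least halves the remaining probability at each error. Its number of errors is therefore bounded by the price of the target; this is the halving argument of Littlestone (1988).

For violation differences in $\{-1,0,1\}$, there are $2^{\Theta(n^2)}$ distinct HG grammars without ties. The uniform prior on weights gives each of them a price of $O(n^2\log n)$; see Muroga (1971) and Maass and Turán (1994). Table (13) compares this with OT. Its entries are prices of the most expensive grammar.

(13)

| | best prior | best prior with efficient inference |
|---|---|---|
| HG | $\Theta(n^2)$ | $O(n^2\log n)$ |
| OT | $\Theta(n\log n)$ | $O(n^2\log n)$, and not $O(n^{2-\varepsilon})$ unless NP = RP |

Efficiency costs HG at most a logarithmic factor. It costs OT a factor of nearly $n$. The exact order of the last entry remains open, as does the question whether claim 4 holds with only two W's per row.

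## A Appendices

Logarithms are in base 2.

### A.1 The source of hardness

A *$k$-uniform hypergraph* has vertices $1,\dots,v$ and a family of $k$-element sets of vertices, called *edges*. A *cover* is a set of vertices that meets every edge. I use the following theorem of Dinur et al. (2005).

(14) For every $0<\eta<1/2$ there is a $k\ge3$ such that it is NP-hard to distinguish $k$-uniform hypergraphs of the following two kinds:
  YES: some cover has at most $\eta v$ vertices;
  NO: every cover has more than $(1-\eta)v$ vertices.

Their construction has weighted vertices. It separates covers of relative weight arbitrarily close to $1/(k-1)$ from covers of relative weight arbitrarily close to 1. The weights are removed in the usual way: each vertex is replaced by a proportional number of copies, and each edge by all choices of one copy per vertex. By taking disjoint copies of the hypergraph, I may assume that $v$ exceeds any given constant.

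### A.2 Proof of claims 2 and 3

*Proof.* Choose $\eta\le\varepsilon/3$ with $1/\eta$ an integer.

*The tableau.* Take a $k$-uniform hypergraph, and a length $m_i$ for each vertex $i$. Write $m(I)=\sum_{i\in I}m_i$, and let $M$ be the sum of all the lengths. Introduce a key $z$ and, for each vertex $i$, a chain $x_{i,1},\dots,x_{i,m_i}$. Call the last member of this chain $\hat x_i$.

For each edge $e=\{i_1,\dots,i_k\}$, introduce auxiliary constraints $y_{e,2},\dots,y_{e,k-1}$. Set $y_{e,1}=\hat x_{i_1}$ and $y_{e,k}=z$. The rows are those in (15).

(15) a. $\langle\{x_{i,j-1},z\};\,x_{i,j}\rangle$ for every vertex $i$ and $2\le j\le m_i$;
  b. $\langle\{y_{e,j-1},\hat x_{i_j}\};\,y_{e,j}\rangle$ for every edge $e$ and $2\le j\le k$.

Let $q$ be the number of chains, plus the number of auxiliary constraints, plus one. It does not depend on the lengths.

*Counting its rankings.* The *type* of a compatible ranking is the set of vertices $i$ with $\hat x_i\gg z$. Following the rows (15b) upward from $z$ shows that the type is a cover. For any cover $I$, the number $R_I$ of compatible rankings of type $I$ satisfies (16).

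(16) $\quad(M-m(I))!\ \le\ R_I\ \le\ q^{\,n}\,(n-m(I))!$

For the upper bound, note that by (15a) the part of any chain above $z$ is an initial segment of that chain, in order. Hence the first $m(I)$ positions lie above $z$. Each of them holds an auxiliary constraint or the first unplaced member of a chain, so it can be filled in at most $q$ ways. The other positions can be filled in at most $(n-m(I))!$ ways.

For the lower bound, first place the chains of $I$, each in order. For each edge $e$, choose $j$ with $i_j\in I$, and place $y_{e,\max(j,2)},\dots,y_{e,k-1}$ in order. Then place $z$, then the remaining chain members in any order, and finally the remaining auxiliary constraints. All these rankings satisfy (15) and have type $I$.

The lengths will be at least $m=q^{1/\eta}$. Thus $q\le n^\eta$ and $M=n-o(n)$. By Stirling's formula, $\log j!=j\log n+O(n)$ uniformly for $0\le j\le n$. So (16) gives (17), where $o(1)$ refers to $v\to\infty$.

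(17) $\quad 1-\dfrac{m(I)}{M}-o(1)\ \le\ \dfrac{\log R_I}{\log n!}\ \le\ 1-\dfrac{m(I)}{M}+\eta+o(1)$

There are at most $2^n$ covers, so summing over covers changes these exponents by only $o(1)$.

*Claim 2.* Take a hypergraph from (14) and set all lengths equal to $m$. The tableau has polynomial size, and it is OT-compatible by (16). In the YES case, (17) gives $\#\mathbf A\ge(n!)^{1-\eta-o(1)}$. In the NO case, it gives $\#\mathbf A\le(n!)^{2\eta+o(1)}$. For large $v$, these are the required bounds.

*Claim 3.* Take a hypergraph from (14), and add a new vertex $0$ to every edge. Apply the construction with $m_0=vm$ and with $m_i=2m$ for the old vertices, so that $M=3vm$.

The compatible rankings with $\hat x_0\gg z$ are those whose type contains $0$. Since $\{0\}$ is a cover, their number lies between $(n!)^{2/3-o(1)}$ and $(n!)^{2/3+\eta+o(1)}$.

The compatible rankings with $z\gg\hat x_0$ are those whose type is a cover of the original hypergraph. Their number is at least $(n!)^{1-\eta-o(1)}$ in the YES case, and at most $(n!)^{1/3+2\eta+o(1)}$ in the NO case.

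Hence $z\gg\hat x_0$ prevails in the YES case and $\hat x_0\gg z$ prevails in the NO case, each time by a ratio of at least $(n!)^{1/3-2\eta-o(1)}$. □

### A.3 Proof of claim 4

A sampler is a predictor at level $1/12$. It therefore suffices to assume an efficient predictor at some level $\alpha$, or an efficient estimator within $2^{n^\gamma}$. From either one, I construct a polynomial time randomized algorithm for (14). It never accepts a NO instance, and it accepts a YES instance with inverse polynomial probability. Repeating it gives NP = RP.

The assumed algorithm is always stopped at its polynomial time bound, including on inputs for which it offers no guarantee.

**Parameters.** Increasing $\gamma$ slightly if needed, assume that it is rational. Choose $\delta>0$ with $1/\delta$ an integer and $\gamma+6\delta\le\varepsilon$. Set $\eta=\delta/16$, and take $k$ from (14). Let $K=\lceil\log(1/\alpha)\rceil$ and $\beta=2^{-4K-5}$. For a hypergraph with $v$ vertices, use the values in (18).

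(18) $\quad n=v^{1/\delta},\qquad N=v^2,\qquad b=v^3\lceil n^\gamma\rceil,\qquad t=Nb,\qquad J=\left\lfloor\dfrac{n}{2(t+1)}\right\rfloor$

Then $t=O(n^{\varepsilon-\delta})$. It follows that $t=o(n)$ and $n^{2-\varepsilon}/J=o(n)$. Throughout, $v$ is assumed to be sufficiently large.

**First part: turning the prior into a cost.** Draw a uniformly random ranking $\sigma$, viewed as a list from top to bottom. Independently, draw a uniformly random $j\in\{0,\dots,J-1\}$. Define the objects in (19).

(19) a. $P$ is the list of the first $j(t+1)$ constraints of $\sigma$.
  b. The next $t$ constraints are cut into consecutive *blocks* $B_1,\dots,B_N$ of size $b$.
  c. The next constraint is $z$.
  d. $X$ is the set of all constraints other than $z$ and those in $P$.
  e. $D$ is the set of the last $\lfloor|X|/2\rfloor$ constraints of $\sigma$.

Note that $|X|\ge n/2$, and that $D$ is a subset of $X$ disjoint from the blocks.

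Let $p$ be the $\mu$-probability that a ranking begins with $P$. For $S\subseteq[N]=\{1,\dots,N\}$, let $E_S$ be the set of rankings that begin with $P$, put all of $D$ below $z$, and put every block $B_i$ with $i\in S$ entirely above $z$. This set is defined by $O(n)$ rows with one W each. The *cost* of $S$ is defined in (20).

(20) $\quad\varphi(S)=\log\big(p/\mu(E_S)\big)$

The algorithm never computes costs. They are used only in its analysis.

**Claim 7** *With probability at least $1/(4n)$ over $\sigma$ and $j$, all the sets $E_S$ have positive probability, and the inequalities (21) hold for all $S\subseteq[N]$ and all $i\notin S$.*

(21) a. $0\le\varphi(S)\le n$;
  b. $\varphi(S\cup\{i\})\ge\varphi(S)+4Kb$. ■

*Proof.* For a ranking $\pi$ that begins with $P$, let $U(\pi)$ be the set of members of $X$ that it ranks above $z$. Call $\pi$ *crowded* iff $|U(\pi)|>\beta n$. Let $c$ be the $\mu$-probability of the crowded rankings in $E_\emptyset$. Let $u(S)$ be the $\mu$-probability of the uncrowded rankings in $E_S$. I estimate the probability of each of the three events in (22).

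(22) a. $u([N])\ge 2^{-\beta n/4}\,p>0$;
  b. $c\le2^{-\beta n/4}\,p$;
  c. $u(S\cup\{i\})\le2^{-(4K+1)b}\,u(S)$ for all $S$ and all $i\notin S$.

*Event (22a).* By flatness, $\mu(\sigma)\ge2^{-n^{2-\varepsilon}}$ with probability at least $1/n$. Fix such a $\sigma$. Let $p_h$ be the $\mu$-probability of agreeing with $\sigma$ on the first $h(t+1)$ positions, so that $p=p_j$. The $J$ numbers $\log(p_h/p_{h+1})$, for $0\le h<J$, are nonnegative and add up to at most $n^{2-\varepsilon}$. At least half of them are therefore at most $2n^{2-\varepsilon}/J\le\beta n/4$.

Every ranking counted by $p_{j+1}$ lies in $E_{[N]}$, and it is uncrowded because $|U(\pi)|=t$. So $u([N])\ge p_{j+1}$. Hence (22a) has probability at least $1/(2n)$.

*Event (22b).* Condition on $j$, $P$ and $z$. Then $D$ is a uniformly random subset of $X$ of size $\lfloor|X|/2\rfloor$. A fixed crowded ranking $\pi$ belongs to $E_\emptyset$ only if $D$ misses $U(\pi)$. This has probability at most $(2/3)^{\beta n}\le2^{-\beta n/2}$. Thus the expectation of $c$ is at most $2^{-\beta n/2}p$. By Markov's inequality, (22b) fails with probability at most $2^{-\beta n/4}$.

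*Event (22c).* Fix $S$ and $i$. Condition on $j$, $P$, $z$, $D$ and the blocks indexed by $S$; this determines $u(S)$. The block $B_i$ is then a uniformly random $b$-element subset of a set of size at least $n/4-t\ge n/8$. For a fixed uncrowded $\pi$, the probability that $B_i\subseteq U(\pi)$ is at most $(8\beta)^b=2^{-(4K+2)b}$.

So the expectation of $u(S\cup\{i\})$ is at most $2^{-(4K+2)b}u(S)$. By Markov's inequality, the inequality in (22c) fails for this pair with probability at most $2^{-b}$. It fails for some pair with probability at most $N2^{N-b}$.

Both failure probabilities are smaller than any inverse polynomial in $n$. The three events thus hold together with probability at least $1/(4n)$. When they do, $c\le u([N])\le u(S)$, and therefore $u(S)\le\mu(E_S)\le2u(S)$ for every $S$. Now (21a) follows from (22a) and $\mu(E_S)\le p$. And (21b) follows from (23).

(23) $\quad\mu(E_{S\cup\{i\}})\ \le\ 2u(S\cup\{i\})\ \le\ 2^{1-(4K+1)b}\,u(S)\ \le\ 2^{-4Kb}\,\mu(E_S)$ □

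**Second part: finding a cheap cover.** Suppose that the conclusion of claim 7 holds. Let $S$ and $V$ be disjoint subsets of $[N]$. Partition $V$ into nonempty *groups* $G_1,\dots,G_v$, one for each vertex of the hypergraph. For a set $I$ of vertices, write $G_I=\bigcup_{i\in I}G_i$. Call a cover $I$ *cheap* iff it satisfies (24).

(24) $\quad\varphi(S\cup G_I)\le\varphi(S\cup G_{I'})+Kb|V|\quad$ for every cover $I'$.

**Claim 8** *Using either the predictor or the estimator, a cheap cover can be found in polynomial time with probability at least $1/2$.* ■

*Proof.* The constraints of a group are the members of the blocks that it indexes. Say that the group is *up* in a ranking iff all its constraints are above $z$.

Build a tableau $\mathbf A$ as follows. Start with the rows that define $E_S$. For every edge, and every set $W$ obtained by choosing one constraint from each of that edge's $k$ groups, add the row $\langle W;z\rangle$. This adds at most $v^kt^k$ rows. The rows for an edge all hold iff one of its groups is up. Hence the rankings compatible with $\mathbf A$ form the set (25).

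(25) $\quad\displaystyle\bigcup_{I'\text{ a cover}}E_{S\cup G_{I'}}$

It therefore suffices to find a cover $I$ with $\mu(E_{S\cup G_I})\ge2^{-Kb|V|}\mu(\mathbf A)$.

Each of the two procedures below asks polynomially many questions. Repeat each question, and take the majority answer or the median estimate. Then, with probability at least $1/2$, all the answers meet their guarantees. For the predictor, this uses the fact that at most one of the two answers is unacceptable.

*With the predictor.* Go through the $b|V|$ constraints of the groups. Ask for the order of each one relative to $z$, and add the answer to the tableau as a row. Each addition retains at least a fraction $\alpha\ge2^{-K}$ of the probability.

In the end, all the remaining rankings have the same groups up. Let $I$ be the corresponding set of vertices. It is a cover, because the remaining rankings form a nonempty subset of (25). Those rankings lie in $E_{S\cup G_I}$ and have probability at least $2^{-Kb|V|}\mu(\mathbf A)$.

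*With the estimator.* For disjoint sets of vertices $I$ and $R$, let $F(I,R)$ be the union of the sets $E_{S\cup G_{I'}}$ over the covers $I'$ that contain $I$ and avoid $R$. If an edge lies inside $R$, this union is empty. Otherwise, it has positive probability and is defined by a tableau: delete $R$ from the edges, and add rows requiring the groups of $I$ to be up.

Start from $F(\emptyset,\emptyset)$, which is (25). For any undecided vertex $i$, we have $F(I,R)=F(I\cup\{i\},R)\cup F(I,R\cup\{i\})$. Keep the alternative with the larger estimate, counting an empty one as zero. This loses a factor of at most $2^{1+2n^\gamma}$.

After $v$ steps, the remaining set is $E_{S\cup G_I}$ for a cover $I$. The total loss is at most $2^{v(1+2n^\gamma)}$. This is at most $2^{Kb|V|}$, because $|V|\ge v$ and $b\ge3n^\gamma$. □

**Third part: the algorithm.** Draw the objects in (19). Set $S=\emptyset$ and $V=[N]$. Perform up to $r=\lceil3\log n\rceil$ rounds of the form (26), and reject if none of them accepts.

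(26) Split $V$ into $v$ groups whose sizes differ by at most one. Assign the groups to the vertices by a uniformly random bijection. Toss a fair coin.
  a. *Heads.* Move the groups $G_1,\dots,G_{\lfloor\eta v\rfloor}$ from $V$ into $S$.
  b. *Tails.* Run the procedure of claim 8. If its output $I$ is not a cover, reject. If $I$ is a cover with at most $(1-\eta)v$ vertices, accept. Otherwise, replace $V$ with $G_I$.

The groups are always nonempty. Indeed, as long as $|V|\ge v$, each group has size at most $2|V|/v$, and a round removes at most $\eta v$ groups from $V$. So a round retains at least a fraction $1-2\eta\ge2^{-4\eta}$ of $V$. Since $r\le4\log n$, the bound (27) holds throughout.

(27) $\quad|V|\ \ge\ N\,2^{-4\eta r}\ \ge\ N\,n^{-16\eta}\ =\ v^2n^{-\delta}\ =\ v$

The algorithm runs in polynomial time. It accepts only after finding a cover with at most $(1-\eta)v$ vertices, so it never accepts a NO instance.

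Consider a YES instance. Fix a cover $I^*$ with exactly $\lfloor\eta v\rfloor$ vertices, adding vertices to a smaller cover if needed. Suppose that the conclusion of claim 7 holds. Define the current *width* as $\rho=\varphi(S\cup V)-\varphi(S)$. By (21a), the initial width is at most $n$. By (21b) and (27), the width always satisfies (28).

(28) $\quad\rho\ \ge\ 4Kb|V|\ >\ 1$

Call a round *good* iff it accepts, or continues with a width of at most $3\rho/4$. I show that, whatever happened earlier, a round is good with probability at least $1/8$. Because the bijection is random, $G_{I^*}$ has the same distribution as the set moved in (26a). Consider the event (29).

(29) $\quad\varphi(S\cup G_{I^*})\ \ge\ \varphi(S)+\rho/2$

Suppose first that (29) has probability at least $1/2$. Then, with probability at least $1/4$, the coin shows heads and the move raises $\varphi(S)$ by at least $\rho/2$. The move leaves $S\cup V$ unchanged. So the new width is at most $\rho/2$.

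Suppose next that (29) has probability less than $1/2$. Then, with probability at least $1/8$, the event (29) fails, the coin shows tails, and claim 8 returns a cheap cover $I$. Either the algorithm accepts, or the new width is bounded as in (30).

(30) $\quad\varphi(S\cup G_I)-\varphi(S)\ \overset{(a)}{\le}\ \varphi(S\cup G_{I^*})-\varphi(S)+Kb|V|\ \overset{(b)}{\le}\ \dfrac\rho2+Kb|V|\ \overset{(c)}{\le}\ \dfrac{3\rho}4$

Step (a) uses the cheapness (24) of $I$. Step (b) uses the failure of (29). Step (c) uses (28).

Thus, with probability at least $8^{-r}\ge n^{-9}/8$, every round performed is good. After $r$ good rounds without acceptance, the width would be at most $n(3/4)^r<1$, contradicting (28). So in this case the algorithm accepts. Taking claim 7 into account, a YES instance is accepted with probability at least $n^{-10}/32$.

Finally, every row used has one L and at most $k$ W's, and $k$ depends only on $\varepsilon$ and $\gamma$. This proves claim 4. □

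### A.4 Proof of claims 5 and 6

*Proof of claim 5.* Cut $[0,1]$ into $n$ intervals of equal length. Any given ranking is obtained if each perturbed ranking value falls into the appropriate interval. For each constraint, this has probability at least $n^{-1}(2\pi)^{-1/2}\exp(-(n^{1/2-\varepsilon}+1)^2/2)$. By independence, every ranking has probability at least $2^{-O(n^{2-2\varepsilon}+n\log n)}$. For large $n$, this exceeds $2^{-n^{2-\varepsilon}}$. □

*Proof of claim 6.* For a vector $\mathbf d$ of depths, let $|\mathbf d|$ be the sum of its components. Its probability is $(1-1/n)^n n^{-|\mathbf d|}\ge\frac14n^{-|\mathbf d|}$. Any ranking is obtained by assigning the depths $0,1,\dots,n-1$ from top to bottom. This proves the first statement.

Write $[h>\ell]$ for 1 if $h>\ell$, and for 0 otherwise. The ranking obtained from $\mathbf d$ is compatible with the row $\langle W;C_\ell\rangle$ iff (31) holds.

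(31) $\quad d_\ell\ \ge\ \min_{C_h\in W}\big(d_h+[h>\ell]\big)$

Call $\mathbf d'$ a *solution* iff it satisfies (31) for every row of $\mathbf A$. As in the analysis of Tesar and Smolensky (1998), procedure (11) maintains $\mathbf d\le\mathbf d'$ componentwise for every solution $\mathbf d'$. This is true at the start. If it is true when a row triggers a demotion, then (32) holds.

(32) $\quad d_\ell\ <\ \min_{C_h\in W}\big(d_h+[h>\ell]\big)\ \le\ \min_{C_h\in W}\big(d'_h+[h>\ell]\big)\ \le\ d'_\ell$

Since depths are integers, the invariant survives the demotion.

Because $\mathbf A$ is OT-compatible, some solution has sum $n(n-1)/2$. The procedure therefore stops at a solution $\mathbf d^*$ with $T=|\mathbf d^*|\le n(n-1)/2$, and every solution satisfies $\mathbf d'\ge\mathbf d^*$.

The set of solutions thus contains the event $\mathbf d=\mathbf d^*$, which has probability at least $\frac14n^{-T}$. It is contained in the event $\mathbf d\ge\mathbf d^*$, which has probability exactly $n^{-T}$. This proves (12).

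Conditioned on $\mathbf d\ge\mathbf d^*$, the difference $\mathbf d-\mathbf d^*$ again has the distribution (10). To sample from the posterior, add fresh depths to $\mathbf d^*$, and repeat the trial until the result is a solution. This is exact. Each trial succeeds with probability $n^T\nu(\mathbf A)\ge1/4$. By Chebyshev's inequality, the success frequency in $O(m^2)$ trials, multiplied by $n^{-T}$, estimates $\nu(\mathbf A)$ within a factor $1+1/m$. □
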